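# The Exact Inpainting Error of Haar Nuclear Norms, with a Proof that Separating Frequencies Helps

Claude

*Autonomous unpublished manuscript*

**Abstract**—The Haar nuclear norm (HNN) of Xu et al. penalizes the singular values of each wavelet subband separately. It inpaints remote sensing images better than the nuclear norm (NN), but existing guarantees concern exactly low-rank data and show no advantage. This paper determines the error of HNN inpainting for full-rank images with many pixels, many bands and incoherent spectral directions. The mean squared error converges to an explicit function of the singular value distributions of the subbands. From this formula we prove that, under independent sampling at any rate, the limiting error of HNN never exceeds that of NN. It is strictly smaller unless every subband has the same singular value distribution as the whole image. For smooth images, HNN at sampling rate $p$ attains the error of NN at rate $1-(1-p)^4$. The formula also covers subband weights, multi-level transforms and block-shaped clouds.

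**Index Terms**—tensor completion, hyperspectral image inpainting, Haar wavelet transform, exact asymptotics.

## I. Introduction

Inpainting a hyperspectral or multi-temporal image $\mathcal X$ means estimating its entries outside an observed set $\Omega$. Model-based methods choose a regularizer $\mathcal R$ and solve
$$\min_{\mathcal X'}\ \mathcal R(\mathcal X')\quad\text{s.t.}\quad \mathscr P_\Omega(\mathcal X')=\mathscr P_\Omega(\mathcal X).\tag{1}$$
The classical choice is the NN of the pixels-by-bands matrix [2]. Xu et al. [1] replaced it by HNN, the sum of the nuclear norms of the four Haar subbands. They observed that singular values decay at different speeds in different subbands, and argued that a single nuclear norm wastes this information. Their ablation study supports the argument.

Two difficulties have prevented a proof. Firstly, real images have full rank, so exact recovery theorems do not describe their reconstruction error. Secondly, upper bounds with unspecified constants cannot rank two methods whose errors differ by a few decibels. The exact error of both methods is needed. This paper makes three contributions.

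(1) We compute the limiting error of HNN inpainting for deterministic full-rank images (Theorem 4). The missing entries act on each subband like additive white noise, and HNN acts like singular value thresholding. Eight scalar equations determine the four noise levels and the four thresholds.

(2) We prove that HNN, with no tuning, is never worse than NN, and we identify the case of equality (Theorem 6). This holds for every shape of the singular value curves.

(3) We quantify the smoothness prior contained in HNN (Theorem 7). When the detail subbands are weak, HNN raises the effective sampling rate from $p$ to $1-(1-p)^4$. The resulting gain can be arbitrarily large.

The results concern the penalized form of (1), and (1) itself with a large, fixed cap on the spectral norm of the output.

## II. Related Work

### A. Low-rank models

Exact completion by NN goes back to Candès and Recht [2], and its optimal sample order is now known [5], [6]. Song et al. [7] treat sums of nuclear norms after a unitary transform. For approximately low-rank data, oracle inequalities bound the error up to constants and logarithms [8].

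Exact constants are known for other observation models. Donoho and Gavish [9] found the minimax risk of singular value thresholding, and Donoho et al. [10] matched it empirically to the phase transition for Gaussian measurements. Bayati and Montanari [11] expressed the risk of the LASSO with Gaussian design through an equivalent denoising problem. Theorem 4 has the same form, and we follow their strategy of constructing an approximate minimizer and proving that the true one is close. The equations differ, because one observed entry involves only a few Haar coefficients.

### B. Low-rank models combined with smoothness

Correlated total variation [3], its tensor version [4], the modified nuclear norm [12] and HNN [1] apply nuclear norms to filtered images. Their exact recovery statements assume exact low rank. In particular, the sample requirement stated for HNN in [1] exceeds the one now known for NN [5]. We know of no earlier exact error formula for these regularizers.

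### C. Sources of the methods

The variational form of the nuclear norm used below is standard; see [13]. The first of our two equations is the coherent potential approximation of Soven [14]. Rigorous scalar versions for randomly sampled matrices appear in [15], [16]. We need a matrix-valued version in operator norm, and prove it by a continuous-time form of Lindeberg's replacement method [17].

## III. Preliminaries

### A. Tensor operations

An image with $S$ bands is cut into $n$ square blocks of $K=4^J$ pixels. Block $t$ is a $K\times S$ matrix $x_t$, also viewed as a vector in $\mathbb R^K\otimes\mathbb R^S$. We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$ for the spectral, Frobenius and nuclear norms, and $A^+$ for the pseudoinverse. On vectors, $\|\cdot\|$ is the Euclidean norm.

### B. Haar wavelet transform

The $J$-level Haar transform splits $\mathbb R^K$ into $m=3J+1$ orthogonal subbands. Subband $i$ has dimension $d_i$ and projection $\Pi_i=H_i^TH_i$, where $H_i$ has orthonormal rows. For quantities indexed by subbands, put $\langle a\rangle=K^{-1}\sum_i d_ia_i$.

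**Definition 1 (Subband matrices).** Let $\mathscr F_i(\mathcal X)\in\mathbb R^{nd_i\times S}$ be the vertical stack of $H_ix_1,\dots,H_ix_n$. The subband Gram matrices of $\mathcal X$ are
$$C_i=\frac{1}{nd_i}\mathscr F_i(\mathcal X)^T\mathscr F_i(\mathcal X).$$
The Gram matrix of the whole image is $C_0=\langle C\rangle$.

Let $\mathcal G$ be the group of pixel permutations generated by exchanging, by translation, the left and right halves or the top and bottom halves of a dyadic square in the block. It is transitive on pixels and preserves each subband. The orbit of a pair of distinct pixels is determined by the size of their smallest common dyadic square and by one of three relative positions of their quadrants. There are thus at most $3J+1$ orbits of pairs. Consequently, **every matrix commuting with $\mathcal G$ is a linear combination of the $\Pi_i$**.

### C. Sampling

Let $\omega_{t,a}\subset\{1,\dots,K\}$ be the set of pixels observed in block $t$ and band $a$. These sets are independent copies of a pattern $\omega$ with a $\mathcal G$-invariant law, and $P_\omega$ is the coordinate projection. Each pixel is observed with probability $p\in(0,1)$, and the whole block with probability $\pi_K>0$. We write
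$$\bar p=1-p,\qquad \ell=\bar p/p .$$
The main examples are *Bernoulli sampling*, where pixels are observed independently, and *block clouds*, where $\omega$ is empty or full.

## IV. Haar Nuclear Norm and Its Equivalent Denoising Problem

### A. HNN based completion

**Definition 2.** For weights $w_i>0$, let $\|\mathcal X\|_w=\sum_i w_i\sqrt{d_i}\,\|\mathscr F_i(\mathcal X)\|_*$.

The HNN of [1] is the case $J=1$, $w_i=1$. Up to a constant factor, NN is the case of a single subband, with $m=1$, $\Pi_1=I$ and $w_1=1$. For that case we add all sign changes of pixels to $\mathcal G$, so that the commutation property above still holds.

We study the penalized program, with $\tau>0$,
$$\min_{\mathcal X'}\ \tfrac12\|\mathscr P_\Omega(\mathcal X'-\mathcal X)\|_F^2+\tau\sqrt n\,\|\mathcal X'\|_w,\tag{2}$$
and the constrained program
$$\min_{\mathcal X'}\ \|\mathcal X'\|_w\quad\text{s.t.}\quad\mathscr P_\Omega(\mathcal X')=\mathscr P_\Omega(\mathcal X),\quad \max_i\|\mathscr F_i(\mathcal X')\|\le R\sqrt n .\tag{3}$$
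Here $R$ is any sufficiently large constant. A solution of (1) that satisfies the cap also solves (3). The error of an estimate is its squared error on the missing entries, divided by the size of the image:
$$\mathrm{MSE}=\frac{\|\mathscr P_{\Omega^c}(\hat{\mathcal X}-\mathcal X)\|_F^2}{nKS}.$$

### B. Motivation

HNN implicitly fits one spectral covariance to each subband, and fills each block by linear prediction. Consider one band of one block. After it has been predicted from the other bands, a residual in $\mathbb R^K$ remains. In subband $i$, the fitted model assigns this residual a variance $q_i$, while its true variance is $e_i$. The observed pixels of the band then correct the prediction.

The equations below make these two steps consistent with the singular values of the image. This interpretation is not used in the proofs.

### C. The subband equations

For $q,e\in(0,\infty)^m$, put $Q=\sum_iq_i\Pi_i$, $\Xi=\sum_ie_i\Pi_i$ and $M_\omega=(P_\omega QP_\omega)^+$. By symmetry, there are positive numbers $g_i,\kappa_i$ with
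$$\mathbb E M_\omega=\sum_ig_i\Pi_i,\qquad \mathbb E[M_\omega\Xi M_\omega]=\sum_i\kappa_i\Pi_i .$$
Differentiation gives $\kappa_i=-\sum_je_j\,\partial g_i/\partial q_j$. Define
$$\lambda_i=\frac1{g_i}-q_i,\qquad \sigma_i^2=\frac{\kappa_i}{g_i^2}-e_i,$$
which are nonnegative by Lemma 8, and
$$s_i(c)=\max\Big\{\tau,\ \frac{\sqrt{c+\sigma_i^2}}{w_i}-\lambda_i\Big\},\qquad \psi_i(c)=\frac1{s_i(c)+\lambda_i}.$$

**Definition 3 (Subband equations).** Given probability measures $\nu_1,\dots,\nu_m$ and $\tau\ge0$, a *solution* is a pair $(q,e)$ such that
$$g_i=\int\psi_i\,d\nu_i,\qquad \kappa_i=\int(c+\sigma_i^2)\,\psi_i^2\,d\nu_i\qquad(i=1,\dots,m).\tag{4}$$
Its *value* is
$$\mathcal E=\frac1K\sum_id_i\int\frac{\lambda_i^2\,c+\sigma_i^2\,s_i(c)^2}{(s_i(c)+\lambda_i)^2}\,d\nu_i(c).\tag{5}$$

At $\tau=0$, the integrand is the error made by adding noise of variance $\sigma_i^2$ to a component of variance $c$ and multiplying the result by $(1-w_i\lambda_i/\sqrt{c+\sigma_i^2})_+$. This is how singular value thresholding acts on a tall matrix.

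For $J=1$ and Bernoulli sampling, with $p_k=\binom4kp^k\bar p^{\,4-k}$,
$$g_i=\frac{p_1}{\sum_jq_j}+\frac{p_2}{3}\sum_{j\ne i}\frac1{q_i+q_j}+p_3\Big(\frac1{q_i}-\frac{q_i^{-2}}{\sum_jq_j^{-1}}\Big)+\frac{p_4}{q_i}.$$

## V. Theory of the Recovery Error

We consider a sequence of deterministic images with $S\to\infty$. The depth $J$, the weights and the law of $\omega$ are fixed. The following conditions are imposed for $i=1,\dots,m$.

**(A1) Spectrum.** The eigenvalues of $C_i$ lie in a fixed interval $[c_-,c_+]\subset(0,\infty)$, and their empirical distribution converges weakly to $\nu_i$.

**(A2) Spatial incoherence.** We have $\max_t\|x_t\|_F^2\le\mu S$, where $\mu S\log S/n\to0$.

**(A3) Spectral incoherence.** For some fixed $\gamma>0$, every spectral projection $V=\mathbf 1(C_i\le c)$ satisfies
$$\max_{a,b}\big|V_{ab}-\mathbf 1_{a=b}\operatorname{tr}V/S\big|\le S^{-\gamma}.$$

The measures $\nu_i$ describe the singular value curves plotted in [1]. No relation between different subbands is assumed. If the spectral axis of any image is rotated uniformly at random, then (A3) holds with probability tending to one for every $\gamma<1/2$. This follows from concentration on the rotation group and a union bound.

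**Theorem 4 (HNN Error Theorem).** Assume (A1)–(A3). The equations (4) have a solution for every $\tau\ge0$. For $\tau>0$, all solutions have the same value $\mathcal E(\tau)$. The limit $\mathcal E(0)=\lim_{\tau\downarrow0}\mathcal E(\tau)$ exists and is the value of a solution at $\tau=0$. Moreover:

(a) If $\tau>0$ and $\mu S^2\log S/n\to0$, then every minimizer of (2) has $\mathrm{MSE}\to\mathcal E(\tau)$ in probability.

(b) There is a constant $R_0$ such that, for each fixed $R\ge R_0$, every minimizer of (3) has $\mathrm{MSE}\to\mathcal E(0)$ in probability.

To compare with NN, assume from now on that (A1) and (A3) also hold for $C_0$, with limit $\nu_0$. Let $\mathcal E_{\rm NN}$ and $\mathcal E_{\rm HNN}$ denote $\mathcal E(0)$ for NN and for the Haar norm with $w_i=1$.

**Corollary 5 (Closed forms).** Let $\mathcal N_p(\nu)$ be the unique positive root $\mathcal E$ of
$$\int\Big(1+\frac{p\,c}{\mathcal E}\Big)^{-1/2}d\nu(c)=\sqrt{1-p}.\tag{6}$$
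Then $\mathcal E_{\rm NN}=\mathcal N_p(\nu_0)$ for every law of $\omega$. For block clouds, $\mathcal E_{\rm HNN}=K^{-1}\sum_id_i\,\mathcal N_p(\nu_i)$.

**Theorem 6 (Comparison Theorem).** The inequality
$$\mathcal E_{\rm HNN}\le\mathcal E_{\rm NN}$$
holds in each of the following cases:

(i) $J=1$, with Bernoulli sampling at any rate;

(ii) any $J$, with Bernoulli sampling at a rate $p\ge1/2$;

(iii) any $J$, with block clouds at any rate.

In cases (i) and (ii), equality holds if and only if $\nu_1=\dots=\nu_m=\nu_0$.

When the inequality is strict, Theorem 4 shows that it also holds for the uncapped program (2) for all small $\tau>0$.

**Theorem 7 (Smoothness Theorem).** Let $J=1$, with Bernoulli sampling. Fix $\nu_1$, the distribution of the approximation subband, and let $\nu_2,\nu_3,\nu_4$ be supported in $(0,\varepsilon]$. As $\varepsilon\to0$,
$$\mathcal E_{\rm NN}\to\tfrac14\,\mathcal N_p(\nu_1),\qquad \mathcal E_{\rm HNN}\to\tfrac14\,\mathcal N_{1-(1-p)^4}(\nu_1).$$

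All proofs are given in the supplementary material.

## VI. Discussion

### A. Size of the gain

Take $p=5\%$, one of the rates tested in [1]. The effective rate in Theorem 7 is then $18.5\%$. For a flat spectrum, (6) gives $\mathcal N_p(\delta_c)=(1-p)c$, so the gain is only $0.67$ dB.

Now let $\nu_1=0.05\,\delta_1+0.95\,\delta_\eta$ with $\eta\to0$. By (6), the error is $O(\eta)$ at rates above $1-0.95^2=9.75\%$, and stays bounded away from zero at lower rates. At $p=5\%$, the gain of HNN therefore tends to infinity. Smoothness and spectral decay together can give much more than smoothness alone.

### B. Limits of the analysis

We have not shown that the cap in (3) can be removed, although the limiting error does not depend on it. The results are asymptotic, and (A3) is an idealization of real spectra. Masks must be independent across bands and blocks. The comparison remains open for $J\ge2$ with $p<1/2$, and for general laws of $\omega$, although Theorem 4 gives both errors in these cases. Sparse corruptions are not treated.

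## VII. Conclusion

Under incoherence, the subband singular value curves that motivated HNN determine its limiting inpainting error. The resulting formula proves that separating the four Haar subbands cannot increase this error under Bernoulli sampling, and shows how smoothness is converted into a higher sampling rate. It also reduces the choice of subband weights to a finite-dimensional problem.

## Supplementary Material

The notation $\lesssim$ hides constants independent of $n$ and $S$.

### A. The subband equations

Let $\xi\in\mathbb R^K$ be centered, with covariance $\Xi$, and independent of $\omega$. Put $z=M_\omega\xi$ and $r=\xi-Qz$. Then $z$ is supported on $\omega$, and $r$ on its complement. For a unit vector $h$ in subband $i$, write $z_i=h^Tz$, and similarly $\xi_i$ and $r_i$.

**Lemma 8.** For all $q,e\in(0,\infty)^m$:

(a) $\mathbb Ez_i^2=\kappa_i$, $\ \mathbb Ez_i\xi_i=g_ie_i$, and $\langle q\kappa\rangle=\langle ge\rangle$.

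(b) The variable $\lambda_iz_i-r_i$ has variance $\sigma_i^2$, and its covariance with $z_i$ is $g_i\sigma_i^2$. At a solution, $\mathbb Er_i^2$ equals the $i$-th integral in (5).

(c) $\lambda_i=\min\mathbb E(y-h)^TQ(y-h)$, over random vectors $y$ supported on $\omega$ with $\mathbb Ey=h$.

(d) $q_i\,h^TM_\omega h\in[0,1]$, with value $1$ when $\omega$ is full. Also $\kappa_i\ge\pi_Ke_i/q_i^2$.

*Proof.* Part (a) follows from the definitions and $z^Tr=0$.

For (b), use $\lambda_iz_i-r_i=z_i/g_i-\xi_i$ and (a). It follows that $\mathbb Er_i^2=\lambda_i^2\kappa_i+(1-2\lambda_ig_i)\sigma_i^2$. The integrand in (5) equals $\lambda_i^2(c+\sigma_i^2)\psi_i^2+(1-2\lambda_i\psi_i)\sigma_i^2$, so (4) gives the claim.

For (c), we have $1=\mathbb E\,y^TQM_\omega h\le(g_i\,\mathbb E\,y^TQy)^{1/2}$, with equality for $y=M_\omega h/g_i$. Moreover, $\mathbb E\,y^TQy=q_i+\mathbb E(y-h)^TQ(y-h)$.

Part (d) holds because $0\preceq M_\omega\preceq Q^{-1}$, with $M_\omega=Q^{-1}$ for the full pattern. ∎

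**Lemma 9.** A solution exists for every $\tau\ge0$. At any solution, $e_i$ lies in the convex hull of the support of $\nu_i$, and $\kappa_i\le w_i^2$. All solutions with $0\le\tau\le1$ lie in one compact subset of $(0,\infty)^{2m}$.

*Proof.* Given $(q,e)$, define
$$q_i'=\Big(\int\psi_i\,d\nu_i\Big)^{-1}-\lambda_i,\qquad e_i'=\frac{\int(c+\sigma_i^2)\psi_i^2\,d\nu_i}{(\int\psi_i\,d\nu_i)^2}-\sigma_i^2 .$$
Solutions are the fixed points of this map. Note that $q_i'=\int s_i\psi_i\,d\nu_i/\int\psi_i\,d\nu_i$ is an average of $s_i$.

The function $\psi_i$ is nonincreasing, while $(c+\sigma_i^2)\psi_i^2$ is nondecreasing and at most $w_i^2$. Hence $e_i'$ is at most the top of the support of $\nu_i$. By Cauchy–Schwarz, it is at least the bottom.

Clip $q_i'$ to $[1/B,B]$, with $B>\tau$ large. Brouwer's theorem gives a fixed point of the clipped map. For each $i$, either $q_i=B$ or $q_i\ge q_i'$. In the second case,
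$$\kappa_i=\frac{e_i+\sigma_i^2}{(q_i+\lambda_i)^2}\le\frac{e_i'+\sigma_i^2}{(q_i'+\lambda_i)^2}\le w_i^2 .$$
By Lemma 8(d), every $q_i$ is therefore at least $q_-=\sqrt{\pi_Kc_-}/\max_jw_j$. So the lower clip is inactive for large $B$.

Next, suppose $\tau<q_i\le q_i'$. Since $q_i'\le s_i(c_+)$, we have $w_i^2/g_i^2\le c_++\sigma_i^2$, and so $w_i^2\le c_+g_i^2+\kappa_i$. Also $g_i\le1/q_i$ and $\kappa_i\le c_+\mathbb E\|M_\omega h\|^2\le c_+g_i/q_-$. Thus
$$w_i^2\le \frac{c_+}{q_i^2}+\frac{c_+}{q_-q_i},$$
which bounds $q_i$ independently of $B$ and $\tau$. So the upper clip is inactive too. The same bounds apply to every solution. ∎

### B. The expected inverse of a sampled matrix

Let $\mathcal S$ be the space of operators $\sum_i\Pi_i\otimes A_i$ with symmetric $A_i$. Put $\mathbf C=\sum_i\Pi_i\otimes C_i$ and $\Lambda=\sum_i\lambda_i\Pi_i$. Let $\mathbf P$ project onto the observed entries of one block, and let $\mathbf M(\Sigma)=(\mathbf P\Sigma\mathbf P)^+$. A subscript $t$ refers to block $t$.

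**Lemma 10.** Let $q\in(0,\infty)^m$. Let $s_1,\dots,s_m$ be any positive, continuous, nondecreasing functions on $[c_-,c_+]$, and put
$$\Sigma=\sum_i\Pi_i\otimes s_i(C_i),\qquad \delta=\max_i\Big|\int\frac{d\nu_i}{s_i+\lambda_i}-g_i\Big|.$$
If $\delta$ is small enough, then
$$\limsup_{S\to\infty}\big\|\mathbb E\mathbf M(\Sigma)-(\Sigma+\Lambda\otimes I)^{-1}\big\|\lesssim\delta .$$
The constants are uniform when the $s_i$ and $q_i$ take values in a compact subset of $(0,\infty)$.

*Proof. Step 1: reduction.* Fix a large $L$ and put $D_\omega=L(I-P_\omega)$. Block inversion gives $\|(\Sigma+L(I-\mathbf P))^{-1}-\mathbf M(\Sigma)\|\lesssim1/L$. Likewise,
$$\bar g=\mathbb E(Q+D_\omega)^{-1},\qquad\Lambda'=\bar g^{-1}-Q\succeq0$$
are within $O(1/L)$ of $\sum_ig_i\Pi_i$ and $\Lambda$. Both are combinations of the $\Pi_i$.

We index the $K\times K$ blocks of an operator by bands, and write $|\cdot|$ for their Frobenius norm. Add to each $s_i$ a constant of size $O(\delta+1/L)+o(1)$, chosen so that the diagonal blocks of $\bar G=(\Sigma+\Lambda'\otimes I)^{-1}$ have average exactly $\bar g$. By (A3) and integration by parts,
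$$|\bar G_{ab}-\mathbf 1_{a=b}\,\bar g|\lesssim S^{-\gamma}.\tag{7}$$
It suffices to prove $\|\mathbb E(\Sigma+L(I-\mathbf P))^{-1}-\bar G\|\to0$ for fixed $L$. Constants below may depend on $L$.

*Step 2: replacing one band at a time.* Give each band an independent exponential clock of rate one, and call the band *fresh* until its clock rings. Let $D(u)$ be block diagonal, with block $\Lambda'$ at the bands that are fresh at time $u$, and $D_{\omega_a}$ at every other band $a$. Put $G(u)=(\Sigma+D(u))^{-1}$. Then $G(0)=\bar G$, and $G(\infty)$ is the inverse we want. Both $G$ and $G^{-1}$ are uniformly bounded. In particular, $\sum_b|G_{ab}|^2\lesssim1$.

When band $k$ rings, the Woodbury formula changes $G$ by $-G_{\cdot k}\,T_\omega(G_{kk})\,G_{k\cdot}$, where
$$T_\omega(g)=g^{-1}-g^{-1}(g^{-1}-\Lambda'+D_\omega)^{-1}g^{-1}.$$
For fresh $k$, the matrix $G_{kk}^{-1}-\Lambda'$ is a Schur complement of an operator dominating $\Sigma$. It is therefore uniformly positive definite, as is $\bar g^{-1}-\Lambda'=Q$. So $T_\omega$ is bounded and Lipschitz on the arguments that occur. The definition of $\bar g$ gives $\mathbb E_\omega T_\omega(\bar g)=0$.

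Put $Z_{ab}=G_{ab}-\mathbf 1_{a=b}\bar g$. Let $\bar T$ be block diagonal, with $\bar T_k=\mathbb E_\omega T_\omega(G_{kk})$ for fresh $k$ and $\bar T_k=0$ otherwise. Then
$$|\bar T_k|\lesssim|Z_{kk}|,\qquad \frac d{du}\mathbb EG=-\mathbb E[G\bar TG].\tag{8}$$

*Step 3: a Gronwall estimate.* Fix an even $N\ge4$ with $N\gamma>2$, and let $\Psi=\sum_{a,b}|Z_{ab}|^N$. All sums in this step run over fresh bands. When $k$ rings, the terms with $a=k$ or $b=k$ disappear. Taylor expansion of the other terms bounds the drift of $\Psi$ by a constant times
$$\sum_{a,b}\Big(|Z_{ab}|^{N-1}|U_{ab}|+|Z_{ab}|^{N-2}\chi_{ab}+\chi_{ab}^{N/2}\Big),\tag{9}$$
where
$$U_{ab}=\sum_{k\ne a,b}G_{ak}\bar T_kG_{kb},\qquad \chi_{ab}=\sum_{k\ne a,b}|Z_{ak}|^2|G_{kb}|^2 .$$
Jensen's inequality gives $\chi_{ab}^{N/2}\lesssim\sum_k|Z_{ak}|^N|G_{kb}|^2$, so $\sum_{a,b}\chi_{ab}^{N/2}\lesssim\Psi$. Since $G$ is bounded, we also have
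$$\sum_b|(G\bar TG)_{ab}|^N\lesssim\Big(\sum_k|G_{ak}|^2|Z_{kk}|^2\Big)^{N/2}\lesssim\sum_k|G_{ak}|^2|Z_{kk}|^N .$$
The difference between $U_{ab}$ and $(G\bar TG)_{ab}$ is $O\big((|Z_{aa}|+|Z_{bb}|)|G_{ab}|\big)$. Hence $\sum_{a,b}|U_{ab}|^N\lesssim\Psi$.

By Hölder's inequality, (9) is $O(\Psi)$. Gronwall's inequality and (7) give $\mathbb E\Psi(u)\lesssim e^{O(u)}S^{2-N\gamma}$. By (8), $\|\frac d{du}\mathbb EG\|\lesssim(\mathbb E\Psi)^{1/N}\to0$ for each fixed $u$.

*Step 4: large times.* Let $G^{(k)}$ be $G$ with band $k$ kept fresh. It is independent of clock $k$, and $G^{(k)}_{k\cdot}=G^{(k)}_{kk}G_{kk}^{-1}G_{k\cdot}$. For a unit vector $v$,
$$|v^T\mathbb E[G\bar TG]v|\lesssim e^{-u}\sum_k\mathbb E\|(G^{(k)}v)_k\|^2\lesssim e^{-u}\,\mathbb E\|Gv\|^2\lesssim e^{-u}.$$
Integrating (8) and using dominated convergence gives $\|\mathbb EG(\infty)-\bar G\|\to0$. ∎

Now take a solution with $\tau>0$, and let $\Sigma=\sum_i\Pi_i\otimes s_i(C_i)$ with the $s_i$ of Section IV-C. We claim that, in operator norm,
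$$\mathbb E\mathbf M(\Sigma)=\sum_i\Pi_i\otimes\psi_i(C_i)+o(1),\qquad \mathbb E[\mathbf M\mathbf C\mathbf M]=\sum_i\Pi_i\otimes(C_i+\sigma_i^2)\psi_i(C_i)^2+o(1).\tag{10}$$
The first statement is Lemma 10 with $\delta=0$.

For the second, apply Lemma 10 to $q+\varepsilon e$ and the functions $s_i(c)+\varepsilon c$. Up to $O(\varepsilon^2)$, this changes $g_i$ to $g_i-\varepsilon\kappa_i$ and $\lambda_i$ to $\lambda_i+\varepsilon\sigma_i^2$. The second equation in (4) then gives $\delta=O(\varepsilon^2)$. Also $\mathbf M(\Sigma+\varepsilon\mathbf C)=\mathbf M-\varepsilon\mathbf M\mathbf C\mathbf M+O(\varepsilon^2)$. Subtract the two conclusions, divide by $\varepsilon$, and let $S\to\infty$ and then $\varepsilon\to0$.

### C. Proof of Theorem 4

**Variational form.** For any image $\mathcal X'$ with subband Gram matrices $C_i'$,
$$\frac2{\sqrt n}\|\mathcal X'\|_w=\min_{A\in\mathcal S,\ A\succeq0}\ \sum_id_iw_i^2\operatorname{tr}A_i+\frac1n\sum_tx_t'^TA^{-1}x_t'.\tag{11}$$
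The minimum is attained at $A_i=(C_i')^{1/2}/w_i$. For singular $A$, the quadratic form uses $A^+$ on the range of $A$ and is infinite elsewhere. Define the convex function
$$\Phi_n(\Sigma)=\sum_id_iw_i^2\operatorname{tr}\Sigma_i+\frac1n\sum_tx_t^T\mathbf M_t(\Sigma)x_t .$$
Insert (11) in (2), and minimize over $\mathcal X'$ for fixed $A$. This shows that every minimizer of (2) has the form
$$\hat x_t=(\hat\Sigma-\tau I)\hat y_t,\qquad\hat y_t=\mathbf M_t(\hat\Sigma)x_t,$$
where $\hat\Sigma$ minimizes $\Phi_n$ over $\{\Sigma\in\mathcal S:\Sigma\succeq\tau I\}$. The vector $\hat\Sigma\hat y_t$ equals $x_t$ on the observed entries and $\hat x_t$ on the missing ones.

**Averaging.** Averaging $\frac1n\sum_tx_tx_t^T$ over conjugation by $\mathcal G$ gives $\mathbf C$. Let $\mathbf W_t$ be copies of a random operator $\mathbf W$ whose law is invariant under this conjugation. Since $\mathcal G$ preserves subband Gram matrices, those of $(\mathbf W_tx_t)_t$ have as expectations the components of $\mathbb E[\mathbf W\mathbf C\mathbf W^T]\in\mathcal S$.

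**Concentration.** We use the matrix Bernstein inequality [18] in the following form. If $Y_t$ are independent positive semidefinite $S\times S$ matrices with $\|Y_t\|\le b$ and $\|\sum_t\mathbb EY_t\|\le v$, then
$$\mathbb P\Big(\Big\|\sum_t(Y_t-\mathbb EY_t)\Big\|\ge x\Big)\le2S\exp\Big(-\frac{x^2}{2b(v+x/3)}\Big).$$

**Lemma 11.** Fix $0<\tau\le B$, and let $\Sigma\in\mathcal S$ be deterministic with $\tau I\preceq\Sigma\preceq BI$. Put $y_t=\mathbf M_t(\Sigma)x_t$. Let $\hat\Gamma_i$ be the subband Gram matrices of $(y_t)$, and let $\Gamma_i=\mathbb E\hat\Gamma_i$. With probability tending to one:

(a) $\|\hat\Gamma_i-\Gamma_i\|\lesssim\sqrt{\mu S\log S/n}$.

(b) For all $\Sigma'=\Sigma+\Delta\in\mathcal S$ with $0\prec\Sigma'\preceq BI$, and with $y_t'=\mathbf M_t(\Sigma')x_t$,
$$\Phi_n(\Sigma')-\Phi_n(\Sigma)=\sum_id_i\operatorname{tr}[(w_i^2I-\hat\Gamma_i)\Delta_i]+\mathcal D,$$
where
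$$\mathcal D=\frac1n\sum_t(y_t'-y_t)^T\Sigma'(y_t'-y_t)\ge c_1\|\Delta\|_F^2 .$$
The constant $c_1>0$ does not depend on $\tau$.

*Proof.* Since $\|y_t\|^2\le\mu S/\tau^2$ and $\|\Gamma_i\|\le c_+/\tau^2$, part (a) follows from the Bernstein inequality.

The identity in (b) follows from $y_t-y_t'=\mathbf M_t(\Sigma')\Delta y_t$. This also gives
$$\mathcal D\ge\frac1{nB}\sum_t\|\mathbf P_t\Delta y_t\|^2\ge\frac1B\sum_{a,i}d_i\,(\Delta_i\hat\Gamma_i^{a}\Delta_i)_{aa},$$
where $\hat\Gamma_i^a$ is $\hat\Gamma_i$ with the sum restricted to the blocks in which band $a$ is fully observed.

By averaging, $\mathbb E\hat\Gamma_i^a$ is a component of $\pi_K\mathbb E[\mathbf M\mathbf C\mathbf M\mid\omega_a\text{ full}]$. Since $\mathbf M\succeq\mathbf P/B$, the conditional mean of $\mathbf M$ is at least $(p/B)I$. Jensen's inequality gives $\mathbb E\hat\Gamma_i^a\succeq\pi_Kc_-(p/B)^2I$. By the Bernstein inequality and a union bound, all the $\hat\Gamma_i^a$ are at least half of this with probability tending to one. ∎

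**An approximate minimizer.** Fix a solution with $\tau>0$. Let $\Sigma$ be as in (10), and put $x_t^*=\Sigma y_t$. This image agrees with $\mathcal X$ on $\Omega$.

Apply averaging to $\mathbf W=I-\Sigma\mathbf M$. By (10), the expected squared error per coefficient in subband $i$ tends to
$$\int\big[c-2cs_i\psi_i+s_i^2(c+\sigma_i^2)\psi_i^2\big]d\nu_i,$$
which is the $i$-th integral in (5). The blocks are independent, so (A2) and Chebyshev's inequality give
$$\frac1{nKS}\sum_t\|x_t^*-x_t\|^2\to\mathcal E\quad\text{in probability.}\tag{12}$$

The function $w_i^2-(c+\sigma_i^2)\psi_i^2$ is nonnegative and vanishes wherever $s_i>\tau$. By (10) and Lemma 11(a), the linear term in Lemma 11(b) is therefore at least $-o(S)$, uniformly over $\tau I\preceq\Sigma'\preceq BI$.

Moreover, $\Sigma'y_t'-x_t^*=\Delta y_t+\Sigma'(y_t'-y_t)$ and $\|\hat\Gamma_i\|\le w_i^2+o(1)$. Thus $\frac1n\sum_t\|\Sigma'y_t'-x_t^*\|^2\lesssim\mathcal D$. With probability tending to one, we obtain
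$$\Phi_n(\Sigma')-\Phi_n(\Sigma)\ge\frac{c_2}{n}\sum_t\|\Sigma'y_t'-x_t^*\|^2-o(S)\tag{13}$$
for all such $\Sigma'$. Here $c_2>0$ depends on $B$ but not on $\tau$.

**Proof of (a).** By (12) and (13), it suffices to bound $\|\hat\Sigma\|$. Let $\Sigma^\circ$ minimize $\mathbb E\Phi_n$ over $\{\Sigma\in\mathcal S:\Sigma\succeq\tau I\}$, and evaluate $\mathbf M$ and $\Gamma_i$ at $\Sigma^\circ$.

Suppose $\Sigma_i^\circ$ has an eigenvalue $\beta>\tau$, with unit eigenvector $v$. Optimality gives $v^T\Gamma_iv=w_i^2$. Since $\mathbf M^2\preceq\mathbf M/\tau$ and $\mathbf M\preceq(\Sigma^\circ)^{-1}$,
$$w_i^2\le c_+\,\mathbb E\|\mathbf M(h\otimes v)\|^2\le\frac{c_+}{\tau\beta}.$$
So $\Sigma^\circ$ is bounded.

Apply Lemma 11 at $\Sigma^\circ$, and use its first-order optimality. For all feasible $\Delta$ with $\|\Delta\|_F=1$,
$$\Phi_n(\Sigma^\circ+\Delta)-\Phi_n(\Sigma^\circ)\ge c_1-O\big(\sqrt{\mu S^2\log S/n}\big)>0 .$$
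By convexity, $\|\hat\Sigma-\Sigma^\circ\|_F<1$. This proves (a).

The solution was arbitrary, so all solutions at this $\tau$ have the same value. For this conclusion, the condition on $n$ can always be met by repeating blocks.

**Proof of (b).** Take any $\tau\in(0,1]$. By Lemma 9, $\|\Sigma\|$ is bounded independently of $\tau$. The image $\mathcal X^*=(x_t^*)$ has subband Gram matrices $\Sigma_i\hat\Gamma_i\Sigma_i$. With probability tending to one, it is therefore feasible in (3) whenever $R\ge R_0$, where $R_0$ does not depend on $\tau$.

Let $\hat{\mathcal X}$ solve (3), with subband Gram matrices $\hat C_i$, and put $\Sigma_i'=\hat C_i^{1/2}/w_i+\tau I$. The cap gives $\Sigma'\preceq BI$, with $B$ independent of $\tau$. The vector $\Sigma'y_t'$ minimizes $x^T\Sigma'^{-1}x$ among the interpolants of block $t$. Pythagoras' theorem and (11) give
$$\Phi_n(\Sigma')+\frac1{nB}\sum_t\|\hat x_t-\Sigma'y_t'\|^2\le\frac2{\sqrt n}\|\hat{\mathcal X}\|_w+O(\tau S).$$
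Also $\frac2{\sqrt n}\|\hat{\mathcal X}\|_w\le\frac2{\sqrt n}\|\mathcal X^*\|_w\le\Phi_n(\Sigma)$. With (12) and (13), we conclude that
$$\big|\sqrt{\mathrm{MSE}}-\sqrt{\mathcal E(\tau)}\big|\le O(\sqrt\tau)+o(1)$$
with probability tending to one.

The MSE of $\hat{\mathcal X}$ does not depend on $\tau$. Hence $\mathcal E(\tau)$ has a limit as $\tau\downarrow0$, and the MSE converges to it. By compactness in Lemma 9, this limit is the value of a solution at $\tau=0$. ∎

### D. Proof of Corollary 5

From now on, $\tau=0$ and $w_i=1$. The second equation in (4) becomes
$$\kappa_i=\int\min\{1,(c+\sigma_i^2)/\lambda_i^2\}\,d\nu_i .\tag{14}$$
For NN, and for each subband under block clouds, we have
$$g=p/q,\qquad\kappa=pe/q^2.\tag{15}$$
Therefore $\lambda=\ell q$, $\sigma^2=\ell e$ and $\sigma^2/\lambda^2=\kappa/\bar p$. Now (14) gives $\kappa\ge\min\{1,\kappa/\bar p\}$, which forces $\kappa=1$.

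It follows that $\psi=(c+\sigma^2)^{-1/2}$ and $\sigma g=\sqrt{\bar p}$. By Lemma 8, the error is $e-2qge+q^2\kappa=\bar pe=p\sigma^2$. Multiplying the first equation in (4) by $\sigma$ gives (6). The left side of (6) increases strictly from $0$ to $1$ as a function of $\mathcal E$, so the root is unique. ∎

### E. Proof of Theorem 6

Fix a solution with value $\mathcal E_{\rm HNN}$, and put $u_i=1/g_i=q_i+\lambda_i$. We bound the quantity
$$W=\big\langle u^2-\sigma^2-\bar p^{-3/2}\lambda^2(1-\kappa)\big\rangle$$
from below using the sampling law, and from above using the spectra.

**Lemma 12.** In each of the cases (i)–(iii), there is a number $\Theta$ such that
$$\mathcal E_{\rm HNN}\le p\,\Theta,\qquad\langle\sigma^2\rangle\le\Theta,\qquad W\ge\Theta/\ell .$$

*Proof.* For block clouds, take $\Theta=\langle\sigma^2\rangle$. All three relations are then equalities, by the proof of Corollary 5.

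For Bernoulli sampling, put $\bar q=\langle q\rangle$, which equals every diagonal entry of $Q$. Take $\Theta=\ell\bar q^2\langle\kappa\rangle/p$.

*First inequality.* For a pixel $k$, let $\omega'=\omega\setminus\{k\}$, and define
$$v_k=Q_{kk}-(QM_{\omega'}Q)_{kk}\le\bar q,\qquad \rho_k=(\xi-QM_{\omega'}\xi)_k .$$
These are independent of whether $k\in\omega$. If $k\notin\omega$, the $k$-th coordinate of $r$ is $\rho_k$. If $k\in\omega$, block inversion shows that the $k$-th coordinate $z(k)$ of $z$ is $\rho_k/v_k$. Hence
$$\mathcal E_{\rm HNN}=\frac{\mathbb E\|r\|^2}K=\frac\ell K\sum_k\mathbb E[v_k^2z(k)^2]\le\ell\bar q^2\langle\kappa\rangle=p\,\Theta.\tag{16}$$

*Second inequality.* Lemma 8(c) with $y=P_\omega h/p$ gives $\lambda_i\le\ell\bar q$. By Lemma 8(b), the covariance of $\lambda_iz_i-r_i$ with $z_i$ is nonnegative. So $\sigma_i^2\le\mathbb E(\ell\bar qz_i-r_i)^2$. Averaging over subbands and using $z^Tr=0$, we get
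$$\langle\sigma^2\rangle\le\ell^2\bar q^2\langle\kappa\rangle+\mathcal E_{\rm HNN}\le\Theta .$$

*Third inequality.* Expand $\mathbb E\|P_\omega\xi-\bar qz\|^2\ge0$ and use Lemma 8(a). This gives $p\langle e\rangle\ge2\bar q\langle q\kappa\rangle-\bar q^2\langle\kappa\rangle$. Since $e_i=u_i^2\kappa_i-\sigma_i^2$, it follows that
$$W\ge\frac\Theta\ell+\langle(1-\kappa)F\rangle,\qquad F_i=u_i^2-\bar p^{-3/2}\lambda_i^2-\frac{2\bar q}{p}(q_i-\bar q).\tag{17}$$
As $\kappa_i\le1$, it remains to prove $F_i\ge0$.

By homogeneity, take $\bar q=1$. Write $q_i=1+x$ and $\lambda_i=\ell(1-\zeta)$, with $\zeta\in[0,1]$. Direct expansion gives
$$pF_i=px^2-2\bar px\zeta+2\zeta-(2-p)\zeta^2+\frac{1-\sqrt{\bar p}}{p}(1-\zeta)^2 .$$
This is nonnegative for $x\le0$. In general, minimizing over $x$ and using $1-\sqrt{\bar p}\ge p/2$ gives
$$pF_i\ge\frac{(1+\zeta)^2}{2}-\frac{\zeta^2}{p}.\tag{18}$$
This is nonnegative for $p\ge1/2$, which settles case (ii).

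The remaining case is $J=1$, $b=1/\ell<1$ and $1\le q_i\le4$. Patterns of sizes $0,\dots,4$ have probabilities proportional to $1,4b,6b^2,4b^3,b^4$. The quantity $q_ih^TM_\omega h$ is $0$ on the empty pattern, $q_i/4$ on singletons, and at most $1$ otherwise. Since $\lambda_i=q_i(1-q_ig_i)/(q_ig_i)$, we obtain
$$1-\zeta=b\lambda_i\ge\frac{q_i+bq_i(4-q_i)}{q_i+6b+4b^2+b^3}\ge\frac1{1+3b}.$$
To check the last inequality, clear denominators. The difference of the two sides is concave in $q_i$. It equals $5b^2-b^3\ge0$ at $q_i=1$, and $6b-4b^2-b^3\ge0$ at $q_i=4$.

Thus $1+\zeta\ge(2+\ell/3)\zeta$. Finally, $(2+\ell/3)^2-2/p=(\ell/3-1)^2+1>0$. So the right side of (18) is nonnegative. ∎

**The upper bound on $W$.** Let $c_i(\cdot)$ be the nondecreasing quantile function of $\nu_i$. The integrals below are over $(0,1)$, and $\psi_i$ is evaluated at $c_i$. Put
$$\sigma_0^2=\mathcal E_{\rm NN}/p,\qquad \phi=(1+c_0/\sigma_0^2)^{-1/2},\qquad \alpha=\bar p^{-3/2}\int\phi^3 .$$
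By (6), $\int\phi=\sqrt{\bar p}$. Jensen's inequality and $0<\phi<1$ give $1\le\alpha<1/\bar p$.

We have $\psi_i^{-2}=c_i+\sigma_i^2+(\lambda_i^2-c_i-\sigma_i^2)_+$. By (14), the last term integrates to $\lambda_i^2(1-\kappa_i)$. Hölder's inequality then yields
$$\bar p^{3/2}u_i^2=\frac{(\int\phi)^3}{(\int\psi_i)^2}\le\int\phi^3\psi_i^{-2}\le\int\phi^3c_i+\bar p^{3/2}\alpha\sigma_i^2+\lambda_i^2(1-\kappa_i).\tag{19}$$

For symmetric $A$ and $B$, the trace $\operatorname{tr}(AB)$ is at least the sum of the products of their oppositely ordered eigenvalues [19]. Apply this to $A=(I+C_0/\sigma_0^2)^{-3/2}$ and $B=C_i$. Average over $i$, use $\langle C\rangle=C_0$, and let $S\to\infty$. We get
$$\frac1K\sum_id_i\int\phi^3c_i\le\int\phi^3c_0=\sigma_0^2\int(\phi-\phi^3).$$
Averaging (19) therefore gives
$$W\le\frac{\sigma_0^2}{\ell}+(\alpha-1)\big(\langle\sigma^2\rangle-\sigma_0^2\big).$$

Combining this with Lemma 12, we obtain $(\Theta-\sigma_0^2)(1/\bar p-\alpha)\le0$. Hence $\Theta\le\sigma_0^2$, and
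$$\mathcal E_{\rm HNN}\le p\,\Theta\le p\,\sigma_0^2=\mathcal E_{\rm NN}.$$

**Equality under Bernoulli sampling.** Equality forces $\Theta=\sigma_0^2$, together with $W=\Theta/\ell$ and equality in (16) and (19). From (16), $v_k=Q_{kk}$ on the full pattern for every $k$. Hence $Q=\bar qI$. Then $x=\zeta=0$ and $F_i>0$, so (17) forces $\kappa_i=1$.

For this $Q$, we have $g_i=p/\bar q$ and $\kappa_i=(p^2e_i+p\bar p\langle e\rangle)/\bar q^2$. It follows that $e_i=\bar q^2/p$ and $\sigma_i^2=\Theta=\sigma_0^2$. So $\sigma_0\psi_i=(1+c_i/\sigma_0^2)^{-1/2}$, and this function has integral $\sqrt{\bar p}$. Equality in Hölder's inequality makes it proportional to $\phi$, hence equal to $\phi$. Thus $\nu_i=\nu_0$.

Conversely, suppose all $\nu_i$ equal $\nu_0$. For every $\tau>0$, a solution for NN repeated in each subband then solves (4), with the same value. ∎

### F. Proof of Theorem 7

The claim for NN follows from $\|C_0-C_1/4\|\le\varepsilon$ outside a vanishing fraction of directions, and from the continuity and homogeneity of $\mathcal N_p$.

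For HNN, take a solution at $\tau=0$. Put $f=1-\bar p^4$ and $q_D=q_2+q_3+q_4$. We first show that $q_D\to0$.

For $j\ge2$, Lemma 9 gives $e_j\le\varepsilon$, so $g_je_j\le\sqrt{e_j\kappa_j}\le\sqrt\varepsilon$. The number $q_j$ is an average of $s_j$, which varies by at most $\sqrt\varepsilon$ on the support of $\nu_j$. If $q_j>\sqrt\varepsilon$, then $s_j>0$ throughout, and $\kappa_j=1$. In all cases, $q_j\kappa_j\ge q_j-\sqrt\varepsilon$. Lemma 8(a) now gives
$$q_1\kappa_1+q_D=g_1e_1+O(\sqrt\varepsilon).\tag{20}$$
Since $z=0$ on the empty pattern, Cauchy–Schwarz gives $g_1e_1\le\sqrt{fe_1\kappa_1}$. Equivalently, $g_1e_1\le\kappa_1f/g_1$.

Apply Lemma 8(c) to $y=2\cdot\mathbf 1_\omega/(f|\omega|)$, with $y=0$ on the empty pattern. Every Haar coefficient of $y$ has magnitude at most $1/f$, and its detail coefficients vanish on the full pattern. With Lemma 8(d), this gives
$$q_1\le f/g_1\le q_1+(1-p^4/f)\,q_D .\tag{21}$$
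Substituting these bounds in (20), and using $\kappa_1\le1$, yields $q_D=O(\sqrt\varepsilon)$.

The pair $(q_1,e_1)$ stays in a compact subset of $(0,\infty)^2$. Indeed, Lemma 9 bounds $e_1$, and Lemma 8(d) gives $q_1^2\ge p^4e_1$. Also $\kappa_1\ge\nu_1(s_1>0)\ge q_1g_1\ge p^4$, so (20) and $g_1e_1\le\sqrt{e_1}$ bound $q_1$ from above.

By (20) and (21), every limit point satisfies (15) with $f$ in place of $p$. The proof of Corollary 5 shows that the error in subband $1$ tends to $\mathcal N_f(\nu_1)$. The error in subband $j\ge2$ is at most $e_j+q_j^2$, which tends to zero. ∎
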